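\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\boldsymbol}
\newcommand{\e}{\bs{\underline{\epsilon}}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{eg}[theorem]{Example}

\begin{document}

\title[Lower bounds for the two-field Biot system]{Communication lower bounds for preconditioning the two-field Biot system with lowest-order displacement elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Mardal and Winther added a total pressure to Biot's model because standard preconditioners for the two-field formulation deteriorate as the Lam\'e parameter $\lambda$ grows. We prove that, for linear and MINI displacement elements on general shape regular, quasi-uniform meshes in two and three dimensions, this deterioration is unavoidable unless much more than interface data is communicated. All coefficients are constant. Two processors each hold half of the mesh. They may run any deterministic setup and then apply any linear preconditioner. Suppose that the setup traffic per interface node and the number of exchanges per application are polylogarithmic. Then, up to logarithmic factors, the best condition number bound that a positive definite block diagonal preconditioner can guarantee is of order $\lambda$, for $\lambda$ up to any fixed power of $1/h$. The three-field MINI system on the same meshes has a uniform bound with no setup traffic. In two dimensions and for $\lambda\le h^{-2}$ we determine, up to logarithmic factors, the whole tradeoff between condition number, setup traffic and number of exchanges.
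\end{abstract}

\section{Introduction}

In Biot's model of a saturated porous solid, the displacement $\bs u$ is coupled to the fluid pressure $p_F$. With the scaling of Lee, Mardal and Winther \cite{LMW}, an implicit time step requires the solution of
\begin{align}\label{eq:biot}
\begin{split}
-\div\big(\e(\bs u)+(\lambda\div\bs u-\alpha p_F)\underline{\bs I}\big)&=\bs f,\\
-\alpha\div\bs u-\alpha^2\lambda^{-1}p_F+\div(\kappa\nabla p_F)&=g,
\end{split}
\end{align}
where $\e$ is the symmetric gradient, $\lambda\ge1$ and $0<\alpha,\kappa\le1$. Large values of $\lambda$ describe nearly incompressible media such as soft tissue.

It is observed in \cite[Section 3.1]{LMW} that \eqref{eq:biot} is uniformly stable in its natural norms. To use this fact one needs a preconditioner for $-\div\e-\lambda\nabla\div$, and methods such as algebraic multigrid perform poorly on this operator. The authors therefore introduce the total pressure $p_T=\alpha p_F-\lambda\div\bs u$, and they obtain a robust block diagonal preconditioner for every stable Stokes pair, including the MINI element. Related formulations and preconditioners are studied in \cite{ORB,BKMR,CHXY}. The evidence against the two-field system, however, concerns particular algorithms. It leaves open whether a better algorithm would make the third field unnecessary for preconditioning.

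Robust methods for nearly incompressible elasticity are known when the discretization comes from a stable Stokes pair. This covers projected divergences \cite{Sch,AHLZ}, macro element meshes \cite{FMSW} and high polynomial degrees \cite{AP}. Low-order displacement elements may lock \cite{BS}, but locking is a statement about accuracy and does not bound the cost of solving the discrete equations. On the side of lower bounds, general linear systems have been reduced to truss problems \cite{KZ} and to Maxwell's equations \cite{Aug}, which gives conditional results. Unconditional bounds are known for general matrices, in terms of matrix-vector products \cite{DEM} or of communication \cite{VWW}. The closest result is that of Arjevani and Shamir \cite{AS}. They show that minimizing a distributed quadratic function takes a number of rounds of the order of the square root of the condition number, if the iterates satisfy a span condition. They also give a bound without this condition for a single round. The span condition excludes a setup phase in which information about the matrices is exchanged, as it is in algebraic multigrid. We know of no lower bound that covers such methods for a finite element problem with constant coefficients.

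The aim of this paper is to prove one. We split the unit square or cube between two processors. A preconditioner has an arbitrary deterministic setup, which exchanges about $w$ bits per interface node, and a linear application phase with about $r$ rounds. Local computation is free. Suppose that it is positive definite and block diagonal, and that it guarantees the condition number bound $K$ on all shape regular, quasi-uniform meshes of size $h$. For linear or MINI displacements we show that, up to logarithmic factors,
\begin{equation}\label{eq:law}
K\,w^2r^2\gtrsim\min\{\lambda,h^{-2}\}.
\end{equation}
In two dimensions and for $\lambda\le h^{-2}$ this is attained, again up to logarithmic factors, for all $w$ and $r$ with $wr\le\sqrt\lambda$. A second estimate shows that the growth in $\lambda$ does not stop at $h^{-2}$. If $w$ and $r$ are polylogarithmic, it continues up to any fixed power of $1/h$. In that regime no preconditioner is substantially better than the vector Laplacian, which ignores $\lambda$. For the three-field MINI system, $K$, $w$ and $r$ can all be bounded.

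The main step is the construction of meshes on which the constraint $\div\bs u=0$ forces the displacement gradient to carry out a prescribed sequence of orthogonal transformations. These meshes are Powell--Sabin or Worsey--Farin refinements in which some simplices are left unsplit.

Section 2 describes the discrete systems and the cost model. The meshes are constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 gives the matching preconditioner in two dimensions.

\section{Preliminaries}

Let $\Omega=(0,1)^n$ with $n=2$ or $3$. The interface $\Gamma=\{x_1=1/2\}$ divides $\Omega$ into a left half $\Omega_1$ and a right half $\Omega_2$. Let $N=1/h\ge32$ be a power of two. We denote by $\mathfrak T_N$ the set of conforming simplicial meshes in which $\Gamma$ is a union of facets and every simplex has diameter at most $1/N$ and inradius at least $c_0/N$. Here $c_0>0$ is an absolute constant, small enough to admit the meshes of Section~\ref{sec:mesh}.

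The letters $c,C$ and the symbols $\lesssim$, $\sim$ refer to absolute constants. Inequalities between symmetric matrices are meant as quadratic forms, and $|\cdot|$ is the Euclidean or the spectral norm. Operators are identified with their matrices in the standard bases.

\subsection{The discrete systems}
The parameters $\lambda,\alpha,\kappa$ are constants, and $\bs u$ and $p_F$ vanish on $\partial\Omega$. Pressures are continuous and piecewise linear. The displacement space $\bs V_h$ consists of the continuous piecewise linear fields, with or without the element bubbles of the MINI element. Let $A_\lambda$, $C_F$ and $B_F$ be the matrices of
\[
(\e(\bs u),\e(\bs v))+\lambda(\div\bs u,\div\bs v),\qquad
\frac{\alpha^2}{\lambda}(p,q)+\kappa(\nabla p,\nabla q),\qquad
-\alpha(\div\bs u,q).
\]
The two-field matrix and the Gram matrix of its natural norm are
\[
\mathcal A=\begin{pmatrix}A_\lambda&B_F^T\\B_F&-C_F\end{pmatrix},\qquad
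\mathcal X=\diag(A_\lambda,C_F).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:coupling}
B_F^TC_F^{-1}B_F\le A_\lambda .
\end{equation}
Hence the singular values of $\mathcal X^{-1/2}\mathcal A\mathcal X^{-1/2}$ lie in $[1,\sqrt2]$ on every mesh.

\subsection{Preconditioning on two processors}
Both processors know $N,\lambda,\alpha,\kappa$. Processor $i$ also knows the mesh of $\Omega_i$ and stores the vector entries that belong to $\Omega_i$. The entries on $\Gamma$ are stored by processor 2. A \emph{scheme of cost $(W,R)$} assigns a linear operator to each mesh in $\mathfrak T_N$, in two phases.
\begin{enumerate}
\item \emph{Setup.} The processors run a deterministic protocol that exchanges at most $W$ bits, in any number of messages.
\item \emph{Application.} There are $R$ rounds. In each round, each processor sends at most $N^{10}$ real numbers. These numbers, and finally its entries of the output, are linear combinations of its entries of the input and of the numbers it has received. The weights are arbitrary functions of its own mesh and of the setup transcript.
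\end{enumerate}
We write
\[
w=1+W/N^{n-1},\qquad r=1+R.
\]
The exponent $10$ could be replaced by any larger constant. The model allows exact subdomain solves, auxiliary spaces and inner linear iterations. It contains every deterministic multigrid V-cycle that uses a bounded number of exchanges on each of $O(\log N)$ levels. For such a cycle $r\lesssim\log N$, and $w$ is polylogarithmic if the setup sends polylogarithmically many bits per interface node.

As in operator preconditioning \cite{MW}, a condition number bound means two-sided bounds that hold uniformly over the problem class. We scale the preconditioner so that the lower bound is $1$.

\begin{eg}\label{eg:sub}
Let $A$ be a positive definite finite element matrix. Its Schur complement on $\Gamma$ is $S_1+S_2$, where processor $i$ knows $S_i$. Suppose that processor 2 knows a matrix $\tilde S\sim S_1+S_2$. Block elimination with $\tilde S$ then applies a symmetric operator $B\sim A^{-1}$ in two rounds.

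For the forms $\sigma(u,v)+\tau(\nabla u,\nabla v)$ with constants $\sigma\ge0$, $\tau>0$, one can take $\tilde S=S_2$, so that $W=0$. Indeed, reflect a discrete function from $\Omega_2$ to $\Omega_1$ and apply the Scott--Zhang interpolant \cite{SZ}. This preserves the boundary values. It is stable in $H^1$ and, by an inverse inequality, in $L^2$. Thus $S_1\lesssim S_2$.

Applying this to the vector Laplacian and to $C_F$ gives a block diagonal preconditioner for $\mathcal A$ of cost $(0,2)$, with condition number $O(\lambda)$.
\end{eg}

\begin{eg}\label{eg:three}
The MINI pair is inf-sup stable on $\mathfrak T_N$. By \cite[Theorem 4.2]{LMW}, the three-field system is therefore uniformly stable in the norm given by
\[
\|\e(\bs u)\|_0^2+\lambda^{-1}\|p_T\|_0^2+\|p_T-\bar p_T\|_0^2+p_F^TC_Fp_F ,
\]
where $\bar p_T$ is the mean value. The first and last blocks are covered by Example~\ref{eg:sub}. As in \cite[Section 5]{LMW}, the Sherman--Morrison formula shows that the inverse of the middle block is spectrally equivalent to $N^nI+(\lambda-1)\mathbf 1\mathbf 1^T$. So the three-field system has a block diagonal preconditioner of cost $(0,2)$ with condition number $O(1)$.
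\end{eg}

\section{Meshes that encode orthogonal transformations}\label{sec:mesh}

In this section and the next we rescale $\Omega$ to side length $4N$ and place $\Gamma$ at $x_1=0$. This multiplies $A_\lambda$ by a known constant. We begin in the plane, where ``vertical'' means parallel to the $x_2$-axis.

\subsection{Wires and junctions}
Let $\bs u$ be continuous and linear on each of two triangles with a common vertical edge. Then $\partial_2\bs u$ has no jump across that edge, and so
\begin{equation}\label{eq:jump}
[\nabla u_1]=([\div\bs u],0).
\end{equation}
We use this identity to transport and to combine directional derivatives of $u_1$.

Let $e\in\R^2$ have a nonzero first entry. A \emph{wire of type $e$} is a sequence of non-overlapping triangles, each with one vertical edge and one edge parallel to $e$. Consecutive triangles share such an edge, and the two kinds alternate. The two unshared edges of these kinds are the ends of the wire. If $\div\bs u=0$, then $e\cdot\nabla u_1$ is constant along the wire. We call this number the \emph{value} of the wire.

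Wires can be routed freely. Use coordinates $(X,Y)$ with $x=x_0+Xe+Y(0,1)$. A staircase is a path of alternating $X$- and $Y$-segments that is monotone in both coordinates. The convex hulls of its pairs of consecutive segments form a wire. The step lengths are arbitrary, so a staircase can follow any line segment not parallel to an axis as closely as we wish, with prescribed endpoints. The wire lies on one side of the line through its last segment. Continuing from that segment as in a mirror image changes the direction of travel to an adjacent quadrant. Hence a wire can follow any simple polygonal path within any given distance.

A \emph{junction} is a quadrilateral, possibly nonconvex, made of two triangles with a common vertical edge. List its sides counterclockwise, starting at the top of that edge. Their slopes $\sigma_1,\dots,\sigma_4$ can be any numbers with
\begin{equation}\label{eq:slopes}
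\sigma_1>\sigma_2,\qquad\sigma_3>\sigma_4 .
\end{equation}
To each side we can attach a wire whose type is parallel to it. The wire starts with a thin triangle along the side and leaves from the side's first vertex in a nearly vertical direction. The four wires then do not overlap.

If $\div\bs u=0$, then $\nabla u_1$ is constant on the junction. Regard two of the wires as incoming and two as outgoing, and let their types be the rows of invertible matrices $E_{\rm in}$ and $E_{\rm out}$. The junction maps the incoming values to the outgoing values by the matrix $E_{\rm out}E_{\rm in}^{-1}$. Thus types and values are transformed by the same matrix.

\subsection{Bricks and chains}
Tile the plane by the \emph{bricks} $[i,i+1]\times[s-1,s+1]$, where $i,s$ are integers and $i+s$ is even. On each unit interval $P_{i,s}=\{i\}\times(s,s+1)$ fix three disjoint closed segments, in the same positions for all $i,s$.

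The inlets of a brick are the segments on $P_{i,s-1}$ and $P_{i+1,s-1}$. Its outlets are those on $P_{i,s}$ and $P_{i+1,s}$. So each outlet is an inlet of a neighboring brick. We give the three segments on an interval the types $(1,-1),(1,0),(1,1)$, ordered from left to right as seen when entering the brick for which they are inlets.

A brick may use both of its vertical sides or only one. It then has $d=6$ or $d=3$ inlets, and as many outlets. Read from left to right in the direction of flow, the types of the inlets and those of the outlets form the same $d\times2$ matrix $E$. Consecutive rows of $E$ are linearly independent.

\begin{lemma}\label{lem:brick}
Let $g\in GL_d(\R)$ satisfy $gE=E$. Then the brick contains a simplicial complex of \emph{marked} triangles, made of wires and junctions and meeting the boundary only in the inlets and outlets, with the following properties.
\begin{enumerate}
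\item[(a)] Let $\bs u$ be continuous and linear on each marked triangle. Let $\omega,\omega'\in\R^d$ be the values of $e\cdot\nabla u_1$ on the triangles at the inlets and at the outlets. Then $|\omega'-g\omega|\le C_g\max|\div\bs u|$.
\item[(b)] For each $\omega\in\R^d$ there is a function $\psi$, depending linearly on $\omega$, that is quadratic on each marked triangle and has single-valued $\psi$ and $\nabla\psi$. It equals $\omega_jXY$ on the triangle at the $j$th inlet and $(g\omega)_jXY$ on the triangle at the $j$th outlet. Here $(X,Y)$ are the coordinates of the wire, centered at the lower end of the segment.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{move} applies an invertible $2\times2$ matrix to two consecutive rows of the current type matrix. It is \emph{admissible} if these rows are linearly independent and their first entries are nonzero before and after the move. The reverse of an admissible move is admissible.

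We first factor $g$ into admissible moves, starting from $E$. By Gaussian elimination, there is a fixed sequence of positions such that every element of $GL_d(\R)$ is a product of moves at these positions. Admissibility means that finitely many polynomials in the entries of the moves do not vanish. None of them vanishes when all moves are the identity. So the admissible s equences are dense. Their products form a dense semialgebraic subset of $GL_d(\R)$, which therefore contains an open dense set $\mathcal O$. Choose $g_1\in\mathcal O\cap\mathcal Og$ and put $g_2=g_1g^{-1}\in\mathcal O$. Since $g_2E=g_1E$, we can perform the moves of $g_1$ and then reverse those of $g_2$. The product is $g_2^{-1}g_1=g$.

Next consider an admissible move that changes the slopes of the two types from $(s_1,s_2)$ to $(s_1',s_2')$. In counterclockwise order its four wires have the slopes $s_1,s_2,s_2',s_1'$. Apply \eqref{eq:slopes} to this list and to its cyclic shift. It follows that one junction realizes the move if
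\[
s_1>s_2\ \text{ and }\ s_2'>s_1',\qquad\text{or if}\qquad s_2>s_2'\ \text{ and }\ s_1'>s_1 .
\]
For large $\sigma$, each step of
\[
(s_1,s_2)\to(\sigma,-\sigma)\to(-\sigma,\sigma)\to(s_1',s_2')
\]
is of one of these two kinds. The matrix of a move is determined by its initial and final types. So every admissible move is realized by three junctions.

Draw the resulting planar diagram in the brick. Replace its nodes by small junctions and its arcs by wires, each containing a staircase of at least ten segments. Property (a) follows by applying \eqref{eq:jump} along the diagram.

For (b), propagate $\omega$ through the moves, which assigns a value to each wire. On each junction choose a quadratic $\psi$ such that $e\cdot\nabla\partial_2\psi$ is the assigned value for each of the four attached types $e$. Along a wire with value $v$ we must now join two quadratics with $\psi_{XY}=v$. Their difference has the form $f_1(X)+f_2(Y)$ with quadratic $f_1,f_2$. Let $X_j$ and $Y_j$, $j=1,2,3$, be three consecutive corner coordinates in the interior of a staircase. The functions $(X-X_j)^2$ span the quadratics in $X$, and likewise for $Y$. Adding a suitable multiple of each of them, from the point where the staircase passes $X_j$ or $Y_j$, gives the required $C^1$ transition.
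\end{proof}

For $n=3$ we multiply each brick by a unit interval in $x_3$ and draw the marked triangles in its midplane. Each marked triangle has exactly one vertical edge. We replace the triangle by the tetrahedron whose apex lies at height $1/4$ over the midpoint of that edge. A common vertical edge becomes a common face normal to $x_1$, so the jump of $\nabla u_1$ is again given by the jump of $\div\bs u$. A common edge parallel to $e$ remains a common edge. Hence (a) still holds.

Only finitely many matrices $g$ are needed. Let $\zeta=(1,-2,1)^T/\sqrt6$, and call $\zeta\cdot\omega$ the \emph{signal} of a triple $\omega$ of values. A two-sided brick acts on its two signals by one of four \emph{gates}: the identity, the swap, or a rotation by $\pm\arccos(-3/5)$. It acts as the identity on the orthogonal complement, which contains both columns of $E$. So $g$ is orthogonal and $gE=E$. One-sided bricks have $g=I$, and blank bricks contain nothing.

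We triangulate each kind of brick so that the marked simplices are elements. On the boundaries we use one fixed triangulation, periodic with period one, that contains the inlets and outlets. This is possible because a finite geometric simplicial complex in $\R^n$ extends, without being subdivided, to a triangulation of $\R^n$ \cite[Chapter I]{Bing}.

A \emph{chain} of width $m$ and length $\ell$ has the channels $i=-2m,\dots,2m$ and the layers of bricks $s=1,\dots,\ell+1$. Each channel belongs to one brick of each layer. Layer $s$ defines an orthogonal matrix $G_s$ of order $3(4m+1)$. We take $G_{\ell+1}=I$ and write $G=G_\ell\cdots G_1$. A \emph{base mesh} consists of chains, separated from each other and from $\partial\Omega$ by blank bricks or blank half bricks.

\subsection{Refinement and the reduced energy}
Call an interior facet of a base mesh \emph{free} if neither of its two simplices is marked. The segment joining their incenters crosses the facet at an interior point, because the crossing lies between the two points of tangency. Split each free facet at this point. Then cone each unmarked simplex from its incenter over its facets, split or not. Without marked simplices this is, away from $\partial\Omega$, the Powell--Sabin or Worsey--Farin refinement \cite{LS}.

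Only finitely many local configurations occur. So the refined meshes, scaled back to the unit domain, belong to $\mathfrak T_N$ for an absolute constant $c_0$. The next lemma adapts a known construction on fully split meshes; see \cite{CH}.

\begin{lemma}\label{lem:fill}
Let $\bs v$ be continuous and piecewise linear on the base mesh, and prescribe a flux through each free facet. There is a continuous piecewise linear field $\bs u$ on the refined mesh that has these fluxes, equals $\bs v$ on the marked simplices and on $\partial\Omega$, and has constant divergence on each base simplex. On each base simplex, $\bs u$ depends linearly on the data on that simplex.
\end{lemma}

\begin{proof}
Let $F$ be a free facet, let $z,z'$ be the adjacent incenters, and let $\phi_F$ be the hat function of the split point. The field $(z'-z)\phi_F$ has nonzero flux through $F$ and vanishes on all other base facets. Its divergence is constant on the cone from $z$ over $F$, since all simplices of this cone share the edge from $z$ to the split point. The same holds for $z'$. Add multiples of these fields to $\bs v$ to obtain the fluxes.

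In an unmarked simplex the divergence is now constant on each of the $n+1$ cones. Let $\phi_z$ be the hat function of the incenter. The map $a\mapsto\div(a\phi_z)$ is injective from $\R^n$ to the conewise constant functions with mean zero, and hence it is bijective. Adding a suitable $a\phi_z$ makes the divergence constant.
\end{proof}

Fix one chain. For $\bs u\in\bs V_h$ on the refined mesh, define
\[
\Lambda\bs u=\omega=(\omega^0,\dots,\omega^\ell).
\]
Here $\omega^s$ lists the mean values of $e\cdot\nabla u_1$ on the marked simplices at the inlets of layer $s+1$. Define the symmetric matrix $Q$ by
\begin{equation}\label{eq:Q}
\omega^TQ\omega=\ell\,|\omega^0|^2+\lambda|L\omega|^2,\qquad
(L\omega)^s=\omega^s-G_s\omega^{s-1},\quad1\le s\le\ell .
\end{equation}

\begin{theorem}\label{thm:energy}
If $\ell\le\sqrt\lambda$, then $Q\gtrsim I$ and $\Lambda A_\lambda^{-1}\Lambda^T\sim Q^{-1}$, for every choice of the gates.
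\end{theorem}

\begin{proof}
The matrices $G_s$ are orthogonal, so $\big||\omega^s|-|\omega^0|\big|\le\sqrt\ell\,|L\omega|$. Since $\ell^2\le\lambda$, this gives $\omega^TQ\omega\sim|\omega|^2+\lambda|L\omega|^2$. By duality, it remains to prove that
\begin{equation}\label{eq:min}
\min_{\Lambda\bs u=\omega}\ \|\e(\bs u)\|_0^2+\lambda\|\div\bs u\|_0^2\ \sim\ |\omega|^2+\lambda|L\omega|^2 .
\end{equation}

Korn's inequality gives $|\Lambda\bs u|\lesssim\|\e(\bs u)\|_0$. The gradient of a bubble has mean zero, so removing the bubbles leaves $\Lambda\bs u$ unchanged and does not increase $\|\div\bs u\|_0$. Lemma~\ref{lem:brick}(a), together with \eqref{eq:jump} at the outlets, then gives $|L\Lambda\bs u|\lesssim\|\div\bs u\|_0$. This proves the lower bound in \eqref{eq:min}.

Conversely, let $\omega$ be given. In each brick of layer $s$, take the function $\psi$ of Lemma~\ref{lem:brick}(b) for the inlet values contained in $\omega^{s-1}$. If $n=3$, extend it so that it does not depend on $x_3$. Where an outlet meets an inlet there are two definitions, and we use the one from the inlet. They differ by an entry of $L\omega$ times $XY$.

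Let $\bs v$ be piecewise linear on the base mesh. At the vertices of the marked simplices of this chain let it equal $\curl\psi=(\partial_2\psi,-\partial_1\psi)$, with third component zero if $n=3$. At all other vertices let it vanish. Then $\Lambda\bs v=\omega$.

Next we assign a flux to every base facet. For $n=2$, set $\psi=0$ at the remaining vertices and take the difference of $\psi$ along each edge. For $n=3$, assign $\int\psi\,dx_3$ to each edge of the marked simplices of the chain and zero to the other edges, and sum around each face. In both cases the fluxes out of every base simplex add up to zero.

On the facets of a marked simplex these fluxes equal those of $\bs v$, by Stokes' theorem. The only exceptions are simplices that touch an outlet, and there the discrepancy is bounded by a constant times the corresponding entry of $L\omega$. Apply Lemma~\ref{lem:fill} with the assigned fluxes on the free facets. The resulting field satisfies $\Lambda\bs u=\omega$, $\|\nabla\bs u\|_0\lesssim|\omega|$ and $\|\div\bs u\|_0\lesssim|L\omega|$.
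\end{proof}

\section{Lower bounds for the two-field formulation}

We shall let the two processors contribute alternately to the product $G$. A good preconditioner then gives an approximation of this product that has low rank as a function of the two meshes. We first show that no such approximation exists.

\subsection{Interleaved products}
Let $X(a,b)$ be a matrix valued function on a product set. Denote by $\rk X$ the least $\rho$ for which
\[
X(a,b)=\sum_{i=1}^\rho f_i(a)X_i(b)
\]
with real scalar functions $f_i$. This rank is subadditive. It is submultiplicative for matrix products and tensor products, and fixed linear maps do not increase it.

Let $m\ge2$, put $q=m(m-1)/2$, and let $k\ge8$ be even. For $U_1,\dots,U_k$ in the unitary group $U(m)$, write
\[
a=(U_1,U_3,\dots,U_{k-1}),\qquad b=(U_2,U_4,\dots,U_k),\qquad M=U_k\cdots U_1 .
\]
We use normalized Haar measure. The communication complexity of such products in finite groups was studied by Gowers and Viola \cite{GV}. The use of a large irreducible representation below follows Gowers's work on quasirandom groups \cite{Gow}.

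\begin{lemma}\label{lem:rank}
Let $\mathcal R=\mathcal R_1\times\mathcal R_2$ be a set of pairs $(a,b)$ of measure $\nu\ge2^{-kq/4}$. Let $\hat M$ and $\tau$ be measurable on $\mathcal R$, with $|\hat M-M|\le1/(4q)$ and $1\le\tau\le\Theta$. Then
\[
\log_2\big(\Theta^2\rk(\tau\hat M)\big)\ge k/8 .
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the irreducible representation of $U(m)$ with highest weight $(m-1,\dots,1,0)$. By Weyl's formula its dimension is $D=2^q$. By Schur--Weyl duality, $\pi(U)=Z^*U^{\otimes q}Z$ for an isometry $Z$; see \cite{FH}.

Put $F=\pi(M)$. Let $\hat F=Z^*(\tau\hat M)^{\otimes q}Z$ on $\mathcal R$ and $\hat F=0$ elsewhere. Since $|\hat M^{\otimes q}-M^{\otimes q}|\le e^{1/4}-1<1/2$, we have on $\mathcal R$
\[
\operatorname{Re}\tr(F^*\hat F)\ge D/2,\qquad \tr(\hat F^*\hat F)\le\tfrac94\Theta^{2q}D .
\]

Regard each entry of $F$ and $\hat F$ as an integral kernel in the variables $a$ and $b$. With $\rho=\rk(\tau\hat M)$, the kernel $\hat F_{ij}$ has rank at most $\rho^q$. Its trace norm is therefore at most $\rho^{q/2}\|\hat F_{ij}\|_{L^2}$. On the other hand,
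\[
F_{ij}=\sum_{i_1,\dots,i_{k-1}}\pi(U_k)_{i,i_{k-1}}\cdots\pi(U_2)_{i_2,i_1}\pi(U_1)_{i_1,j}.
\]
Every summation index occurs once in an odd factor and once in an even factor. By Schur orthogonality, the products of the odd factors are orthogonal functions of $a$, each of norm $D^{-k/4}$. The same holds for the even factors as functions of $b$. Thus $F_{ij}$ has operator norm $D^{-k/2}$, and
\[
\frac{\nu D}2\le D^{-k/2}\rho^{q/2}\sum_{i,j}\|\hat F_{ij}\|_{L^2}
\le D^{-k/2}\rho^{q/2}\,D\,\tfrac32\Theta^q\sqrt{\nu D}.
\]
Hence $\nu\le9(\Theta^2\rho)^q2^{q(1-k)}$. Taking logarithms gives $\log_2(\Theta^2\rho)\ge3k/4-5\ge k/8$.
\end{proof}

\begin{lemma}\label{lem:compile}
Let $k,m\le N$. There is a length $\ell$ with $km\le\ell\lesssim km\log N$, and for each $(a,b)$ a chain of width $m$ and length $\ell$, such that the following hold.
\begin{enumerate}
\item[(a)] The bricks in $\Omega_1$ depend only on $a$, those in $\Omega_2$ depend only on $b$, and those touching $\Gamma$ are fixed.
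\item[(b)] A fixed real-linear map sends every $\hat G$ with $|\hat G-G|\le1/(16q)$ to a matrix $\hat M$ with $|\hat M-M|\le1/(4q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard $U_t$ as an element of $SO(2m)$. Parallel Givens elimination \cite{SK} writes it as $O(m)$ layers of rotations in disjoint planes of adjacent coordinates. After splitting each layer into four, we may assume that its rotations act within disjoint triples of adjacent coordinates.

Every element of $SO(3)$ is within distance $\delta$ of a product of $O(\log(1/\delta))$ rotations by $\pm\arccos(-3/5)$ about the coordinate axes. This is \cite[Theorem 1 and Lemma 2]{HRC}, which rests on the spectral gap of Lubotzky, Phillips and Sarnak. Take $\delta=N^{-10}$, and use swaps to reach the nonadjacent plane of a triple. This approximates $U_t$ by a fixed number $O(m\log N)$ of layers of gates. The gates can be chosen as a Borel function of $U_t$.

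Stage $t$ of the chain applies these layers to the channels $-2m,\dots,-1$ if $t$ is odd, and to $1,\dots,2m$ if $t$ is even. It then exchanges the two groups by $O(m)$ fixed layers of swaps. This gives (a).

The block of $G$ that acts on the signals of the first group is within $2km^2\delta\le1/(16q)$ of the real form of $M$. Reading off the real and imaginary parts at most doubles the total error. This gives (b).
\end{proof}

\subsection{The main estimates}

\begin{theorem}\label{thm:main}
Let $n\in\{2,3\}$ and $\lambda\ge1$, and let $\bs V_h$ be the linear or the MINI displacement space. Suppose that a scheme of cost $(W,R)$ gives, for every mesh in $\mathfrak T_N$, a symmetric operator $B$ with
\begin{equation}\label{eq:B}
A_\lambda^{-1}\le B\le KA_\lambda^{-1}.
\end{equation}
Then
\begin{equation}\label{eq:main1}
K\gtrsim\frac{\min\{\lambda,N^2\}}{w^2r^2\log^8N}.
\end{equation}
Moreover, there is an absolute constant $c>0$ such that, if $w^2r\log^4(N\lambda)\le cN$, then
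\begin{equation}\label{eq:main2}
K\gtrsim\frac{\lambda}{w^8r^2\log^{12}(N\lambda)}.
\end{equation}
\end{theorem}

\begin{proof}
Put $m=\lceil C_1w\log N\rceil$ with a large constant $C_1$. The even number $k\ge8$ will be chosen separately for the two estimates. Suppose for now that Lemma~\ref{lem:compile} applies, with
\begin{equation}\label{eq:fit}
\ell\le\min\{\sqrt\lambda,N\}.
\end{equation}
Then $J\gtrsim N^{n-1}/\ell$ separated chains fit along $\Gamma$. We give each of them its own pair $(a,b)$. By Lemma~\ref{lem:compile}(a), the refined mesh of $\Omega_1$ depends only on the $a$'s, and that of $\Omega_2$ only on the $b$'s.

The inputs that produce a given setup transcript form a product set. One such set has measure at least $2^{-W}$. Its measure is at most the product of the measures of its $J$ projections to the individual chains. So one projection $\mathcal R=\mathcal R_1\times\mathcal R_2$ has measure at least $2^{-W/J}$. Since $W/J\lesssim w\ell\lesssim wkm\log N$, we can fix $C_1$ so that $W/J\le kq/4$.

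For each $a\in\mathcal R_1$, fix inputs of processor 1 for the other chains that are consistent with the transcript. Do the same for each $b\in\mathcal R_2$. All pairs in $\mathcal R$ now give the same transcript. Only finitely many meshes occur, so these choices can be made measurably.

Let $\Lambda$ and $Q$ belong to the selected chain, and put $H=\Lambda B\Lambda^T$. By Theorem~\ref{thm:energy},
\begin{equation}\label{eq:H}
Q^{-1}\lesssim H\lesssim KQ^{-1}.
\end{equation}
Each row of $\Lambda$ is known to one processor, so $H$ can be applied in $O(r)$ rounds. Take as state vector the input together with all messages. Both choices of $k$ below satisfy $r\le k\le N$, so the state has at most $N^C$ entries. Each round, and the final output step, multiplies it by a matrix of the form $X_1(a)+X_2(b)$. For such a matrix, $\rk$ is at most one plus the number of entries. The matrix $L$ has the same form. Hence, on $\mathcal R$,
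\begin{equation}\label{eq:rkH}
\log\rk H\lesssim r\log N,\qquad\log\rk Q\lesssim\log N .
\end{equation}
Finally, we use $\omega^0$ and $L\omega$ as coordinates in \eqref{eq:Q}. With blocks indexed by $0,\dots,\ell$, and with $\Delta\omega=\omega^\ell-G\omega^0$, this gives
\begin{equation}\label{eq:Qinv}
(Q^{-1})_{00}=\ell^{-1}I,\qquad(Q^{-1})_{\ell0}=\ell^{-1}G,\qquad
\Delta Q^{-1}\Delta^T=\ell\lambda^{-1}I .
\end{equation}

To prove \eqref{eq:main1}, take $k=2\lceil C_2r\sqrt K\log^2N\rceil$. Then $km\log N\lesssim wr\sqrt K\log^4N$. If \eqref{eq:main1} fails with a sufficiently small constant, then \eqref{eq:fit} holds. Apply Chebyshev iteration to $Q$ with the preconditioner $H$. By \eqref{eq:H} and $Q\gtrsim I$, there is a polynomial $P$ of degree $O(\sqrt K\log N)$, independent of $(a,b)$, such that
\[
|P(HQ)H-Q^{-1}|\le1/(16q\ell).
\]
By \eqref{eq:Qinv}, the matrix $\hat G=\ell\,(P(HQ)H)_{\ell0}$ satisfies $|\hat G-G|\le1/(16q)$. By \eqref{eq:rkH},
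\[
\log\rk\hat G\lesssim r\sqrt K\log^2N,
\]
with a constant independent of $C_2$. For large $C_2$ this contradicts Lemmas~\ref{lem:rank} and \ref{lem:compile}(b), applied with $\tau=1$.

To prove \eqref{eq:main2}, we may assume that $K\le\lambda$. Take $k=2\lceil C_2mr\log(N\lambda)\rceil$, so that
\[
\ell\lesssim km\log N\lesssim w^2r\log^4(N\lambda).
\]
The hypothesis gives $\ell\le N$. If $\ell>\sqrt\lambda$, then \eqref{eq:main2} follows from $K\ge1$. So we may assume \eqref{eq:fit}.

This time we recover $G$ without iterating. Put $\hat G=H_{\ell0}H_{00}^{-1}$ and $\Pi\omega=\omega^0$. Then
\[
\hat G-G=(\Delta H^{1/2})(H^{1/2}\Pi^TH_{00}^{-1}),
\]
and \eqref{eq:H} and \eqref{eq:Qinv} give
\begin{equation}\label{eq:err}
|\hat G-G|\le|\Delta H\Delta^T|^{1/2}\,|H_{00}^{-1}|^{1/2}\lesssim\ell\sqrt{K/\lambda}.
\end{equation}
Let $d=3(4m+1)$ be the order of $H_{00}$. The eigenvalues of $\ell H_{00}$ lie in $[c,CK]$. So a fixed multiple $\tau$ of $\det H_{00}$ satisfies $1\le\tau\le\Theta$, with $\log\Theta\lesssim m\log(N\lambda)$. By Cramer's rule, the entries of $\tau\hat G$ are homogeneous polynomials of degree $d$ in the entries of $H$. Therefore $\rk(\tau\hat G)\le(\rk H)^d$, and
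\[
\log\big(\Theta^2\rk(\tau\hat G)\big)\lesssim mr\log(N\lambda).
\]
For large $C_2$, Lemmas~\ref{lem:rank} and \ref{lem:compile}(b) show that $|\hat G-G|>1/(16q)$ at some point of $\mathcal R$. With \eqref{eq:err} this yields $K\gtrsim\lambda/(\ell^2m^4)$, which implies \eqref{eq:main2}.
\end{proof}

\begin{cor}\label{cor:biot}
Fix $\lambda\ge1$ and $0<\alpha,\kappa\le1$. Let $\mathcal B$ be a preconditioner for the two-field matrix $\mathcal A$, given by a scheme of cost $(W,R)$.
\begin{enumerate}
\item[(a)] Suppose that, on every mesh in $\mathfrak T_N$, $\mathcal B$ is symmetric, positive definite and block diagonal, and the eigenvalues of $\mathcal{BA}$ have modulus in $[1,K]$. Then both conclusions of Theorem~\ref{thm:main} hold.
\item[(b)] Suppose only that $\|\mathcal{BA}\|_{\mathcal X}\le K$ and $\|(\mathcal{BA})^{-1}\|_{\mathcal X}\le1$ on every mesh in $\mathfrak T_N$. Then they hold with $K^2$ in place of $K$.
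\end{enumerate}
\end{cor}

\begin{proof}
In case (a) we have $\mathcal A\le K\mathcal B^{-1}$ and $\mathcal A^{-1}\le\mathcal B$. Take the displacement blocks and use \eqref{eq:coupling}. The displacement block $B$ of $\mathcal B$ then satisfies
\[
\tfrac12A_\lambda^{-1}\le(A_\lambda+B_F^TC_F^{-1}B_F)^{-1}\le B\le KA_\lambda^{-1}.
\]

In case (b), the singular values of $\mathcal X^{1/2}\mathcal B\mathcal X^{1/2}$ lie in $[2^{-1/2},K]$. Hence
\[
\tfrac12\mathcal X^{-1}\le\mathcal B\mathcal X\mathcal B^T\le K^2\mathcal X^{-1}.
\]
The transpose $\mathcal B^T$ is applied by running the application phase backwards. So $\mathcal B\mathcal X\mathcal B^T$ has cost $(W,O(r))$, and we apply Theorem~\ref{thm:main} to twice its displacement block.
\end{proof}

\begin{rmk}
Part (b) covers block triangular preconditioners. It also covers complete linear solvers that halve the error in the $\mathcal X$-norm. Every such solver must satisfy $wr\gtrsim\min\{\sqrt\lambda,N\}/\log^4N$. This includes solvers that call the preconditioner of Example~\ref{eg:three} as a subroutine.
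\end{rmk}

\section{A preconditioner that attains the bound}

Throughout this section $n=2$. We rescale $\Omega$ to side length $N$, so that all triangles have diameter at most one. For $1\le\eta\le N^2$ consider the form
\[
a_\eta(\bs u,\bs v)=(\nabla\bs u,\nabla\bs v)+\eta(\div\bs u,\div\bs v).
\]
By Korn's inequality, its matrix is spectrally equivalent to $A_\eta$. Let $S_1$ be the Schur complement on $\Gamma$ of its part from $\Omega_1$. Both $|S_1|$ and $|S_1^{-1}|$ are at most $N^C$.

We compress $S_1^{-1}$ as a hierarchical matrix, following Bebendorf and Hackbusch \cite{BH}. To match \eqref{eq:main1}, the ranks must be of order $\sqrt\eta$. We obtain this by following the growth of a Gram determinant, an idea used to count harmonic functions in \cite{CM,LW}.

\begin{lemma}\label{lem:decay}
Let $I\subset\Gamma$ be a dyadic interval of length $t\ge8$, and let $0<\delta\le1/2$. Consider the block of $S_1^{-1}$ with rows at the nodes in $I$ and columns at the nodes at distance at least $t$ from $I$. It is within $N^C\sqrt\delta$ of a matrix of rank $O(\sqrt\eta\log(1/\delta))$.
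\end{lemma}

\begin{proof}
Let $D_s$ be the rectangle of points of $\Omega_1$ whose distance from the midpoint of $I$, in the maximum norm, is less than $t/2+s$. Consider the discrete fields $\bs u$ on $\Omega_1$ that satisfy $a_\eta(\bs u,\bs v)=0$ for all discrete $\bs v$ supported in $\overline{D_t}$. Here all integrals are over $\Omega_1$. Let $\mathcal H$ be the space of their restrictions to $D_t$. Each column of the block consists of nodal values of an element of $\mathcal H$. For $1\le i\le t/4$, define
\[
\mathcal E_i(\bs u)=\int_{D_{4i}}|\nabla\bs u|^2+\eta|\div\bs u|^2+t^{-2}|\bs u|^2 .
\]

Fix $i<t/4$ and put $\Sigma=D_{4i+4}\setminus D_{4i}$. Given $\bs u\in\mathcal H$, let $\bs v$ keep the degrees of freedom of $\bs u$ on the triangles that meet $D_{4i+1}$, and let the others be zero. Then $\bs v=\bs u$ on $D_{4i+1}$, and $\bs v$ vanishes outside $D_{4i+3}$. The equation $a_\eta(\bs u,\bs v)=0$ and an inverse inequality give
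\[
\int_{D_{4i}}|\nabla\bs u|^2+\eta|\div\bs u|^2
\lesssim\sqrt\eta\,\big(\mathcal E_{i+1}(\bs u)-\mathcal E_i(\bs u)\big)^{1/2}\|\bs u\|_{L^2(\Sigma)} .
\]

For an integer $1\le j\le t$, cut $\Sigma$ into $O(j)$ rectangles of diameter $O(t/j)$. Require $\bs u$ to have mean zero on each of them and on $D_{4i}$. These are at most $C_3j$ linear conditions. Under them, the Poincar\'e inequality on rectangles yields
\begin{equation}\label{eq:growth}
\mathcal E_{i+1}(\bs u)\ge(1+\gamma)\mathcal E_i(\bs u),\qquad\gamma=\frac{cj}{t\sqrt\eta}\le1 .
\end{equation}

Let $\mathcal Y\subset\mathcal H$ be spanned by the eigenvectors of $\mathcal E_1$ relative to $\mathcal E_{t/4}$ with eigenvalue at least $\delta$. Put $y=\dim\mathcal Y$, and suppose that $y\ge2C_3j$. We have $\mathcal E_{i+1}\ge\mathcal E_i$ everywhere, and \eqref{eq:growth} holds on a subspace of $\mathcal Y$ of dimension at least $y/2$. Taking determinants on $\mathcal Y$ and multiplying over $i$, we find
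\[
\delta^{-y}\ge\frac{\det\mathcal E_{t/4}}{\det\mathcal E_1}\ge(1+\gamma)^{yt/16}.
\]
Hence $j\lesssim\sqrt\eta\log(1/\delta)$.

Now choose $j$ just above this threshold. If $j>t$, the block has only $O(j)$ rows and there is nothing to prove. Otherwise $y<2C_3j$. Replace each column field $\bs u$ by its $\mathcal E_{t/4}$-orthogonal projection $\bs u'$ onto $\mathcal Y$. Then
\[
\mathcal E_1(\bs u-\bs u')\le\delta\,\mathcal E_{t/4}(\bs u)\le\delta N^C .
\]
The nodal values of a field on $I$ are bounded by $Ct\,\mathcal E_1^{1/2}$, which completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n=2$, $1\le\lambda\le N^2$ and $1\le w_0\le\sqrt\lambda$, and let $r_0\ge1$ be an integer. There is a scheme that satisfies \eqref{eq:B} on every mesh in $\mathfrak T_N$, with
\[
W\lesssim w_0N\log^3N,\qquad R\lesssim r_0,\qquad K\lesssim1+\frac{\lambda}{w_0^2r_0^2}.
\]
Each message of its application phase consists of $O(N)$ numbers. The same bounds hold for a block diagonal preconditioner of $\mathcal A$ as in Corollary~\ref{cor:biot}(a).
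\end{theorem}

\begin{proof}
Take $\eta=w_0^2$ and use the standard dyadic block partition of $S_1^{-1}$. For each length $t=8,16,\dots,N/4$ it has $O(N/t)$ blocks of order $O(t)$ to which Lemma~\ref{lem:decay} applies. There remain $O(N)$ entries near the diagonal.

Let $\delta$ be a sufficiently small fixed power of $1/N$. Processor 1 sends the near-diagonal entries, together with truncated singular value decompositions of the blocks. All numbers are rounded to $O(\log N)$ bits. This takes $O(w_0N\log^3N)$ bits in total. After symmetrization and inversion, processor 2 has a matrix $\tilde S_1\sim S_1$. Example~\ref{eg:sub} now gives a two-round operator $B_0\sim A_\eta^{-1}$. Hence, after scaling, the spectrum of $B_0A_\lambda$ lies in $[1,K_0]$, where $2\le K_0\lesssim\lambda/\eta$.

Let $B$ consist of $r_0$ Chebyshev steps preconditioned by $B_0$. The Chebyshev polynomials satisfy $T_j(1+x)\ge1+j^2x$ for $x\ge0$. So the residual polynomial is bounded by $(1+2r_0^2/K_0)^{-1}$ on $[1,K_0]$. After scaling, $B$ satisfies \eqref{eq:B} with $K=1+K_0/r_0^2$.

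For $\mathcal A$, combine $B$ with the preconditioner for $C_F$ from Example~\ref{eg:sub}. This gives $\mathcal X^{-1}\le\mathcal B\lesssim K\mathcal X^{-1}$, and the eigenvalue bounds follow from \eqref{eq:coupling}.
\end{proof}

\section{Conclusion}

For the MINI displacement space, the two-field and three-field discretizations of Biot's model are both uniformly stable in their own norms, and yet they differ in how well they can be preconditioned. On general shape regular, quasi-uniform meshes, with constant coefficients and with communication of interface size, the three-field system has a uniform preconditioner. For the two-field system, the best bound available to positive definite block diagonal preconditioners is of order $\lambda$, up to logarithmic factors and for $\lambda$ up to any fixed power of $1/h$. In this sense the robustness proved in \cite{LMW} cannot be extended to the formulation from which that paper starts. In two dimensions and for $\lambda\le h^{-2}$, relation \eqref{eq:law} also gives, up to logarithmic factors, the amount of communication needed for any smaller condition number.

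These are asymptotic worst-case results over meshes, and we have not optimized the logarithms or the constant $c_0$. They concern linear operators with a deterministic setup. They do not bound the iteration count of a Krylov method that benefits from clustered eigenvalues. The construction also relies on the displacement being linear, apart from bubbles, on each marked simplex. We do not know whether a similar bound holds for the Taylor--Hood displacement space.

\end{document}
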